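\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf Marginal bounds for vector-valued Gaussian processes\\ and the decoupling property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process with values in a Banach space $F$ is a real process indexed by the product of the dual ball and the time set. We ask when its expected supremum is bounded by the largest expected norm at a fixed time plus Talagrand's functional of the weak distance. We prove that this holds for all Gaussian processes in $\ell^2(F)$ if and only if $F$ satisfies the one-sided decoupling inequality of stochastic integration. The same condition decides whether continuity in probability and a bound on weak increments force such processes to have continuous paths. The main step applies to every space of finite cotype: a random vector dominated in the convex order by a Gaussian vector, and with a much smaller covariance, has a much smaller expected norm. We also treat Bernoulli processes, and deduce that a subspace of $\ell^\infty_m$ with bounded cotype $q$ constant has dimension $O(\log m)$.
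\end{abstract}

\section{Introduction}

Throughout, $(F,\|\cdot\|)$ is a real separable Banach space, $U$ is the unit ball of $F^*$, and Gaussian processes are centred. The Euclidean norm is $|\cdot|$, and $\|Y\|_2$ is the $L^2$ norm of a random vector $Y$. The letter $C$ stands for absolute constants and $K$ for constants that depend only on $F$; both may vary between occurrences. By $(g_n)$, $(g_n')$ and $(\eps_n)$ we denote independent sequences of standard Gaussian variables and of random signs.

A Gaussian process $(X_t)_{t\in T}$ in $F$ defines the real process $X(u,t)=\ip{u}{X_t}$ on $U\times T$. Its marginal distances are
$$
d_t(u,v)=\|X(u,t)-X(v,t)\|_2,\qquad d(s,t)=\sup_{u\in U}\|X(u,s)-X(u,t)\|_2 .
$$
We call $d$ the \emph{weak distance}. Recall that
$$
\gamma_2(T,d)=\inf\sup_{t\in T}\sum_{n\ge0}2^{n/2}\diam\mathcal P_n(t),
$$
where the infimum runs over increasing sequences of partitions with $\mathcal P_0=\{T\}$ and $|\mathcal P_n|\le 2^{2^n}$, and $\mathcal P_n(t)$ is the cell containing $t$. By the majorizing measure theorem \cite[Theorem 2.4.1]{Tal}, $\gamma_2(T,d)$ is comparable with $\E\sup_tX_t$ when $F=\R$.

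Bednorz \cite{Bed} studied how far a supremum over a product can be reduced to the marginal processes. In the present setting his Theorem 2.3 gives, for countable $T$,
$$
\E\sup_{t\in T}\|X_t\|\le C\Big(\sup_{t\in T}\int_0^\infty\sqrt{\log N(U,d_t,r)}\,dr+\gamma_2(T,d)\Big).
$$
The entropy integral can be infinite even if $T$ is a single point. One would like to replace it by the marginal supremum that it estimates, and obtain
\begin{equation}\label{main}
\E\sup_{t\in T}\|X_t\|\le K\Big(\sup_{t\in T}\E\|X_t\|+\gamma_2(T,d)\Big).
\end{equation}
Bounds of this type are classical for special processes: Chevet's inequality for tensor products, and Fernique's inequality for vector-valued random Fourier series, where stationarity makes the entropy integral sharp (see \cite{LT,Tal}). For arbitrary processes in a Hilbert space, \eqref{main} is due to Krahmer, Mendelson and Rauhut \cite[Theorem 3.5(a)]{KMR}, who expand the square of the norm. The ellipsoids in \cite[Section 3]{Bed} show that even in Hilbert space the supremum over $u$ in the definition of $d$ cannot be moved outside $\gamma_2$.

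The validity of \eqref{main} turns out to be a martingale property. We say that $F$ has the \emph{decoupling property} if there is $\beta<\infty$ such that
\begin{equation}\label{dec}
\Big\|\sum_{n}g_nv_n\Big\|_2\le\beta\Big\|\sum_{n}g_n'v_n\Big\|_2
\end{equation}
for every finite sequence of square integrable $F$-valued functions $v_n=v_n(g_1,\dots,g_{n-1})$. This is the upper estimate for Brownian stochastic integrals in $F$. It holds in UMD spaces and in $L^1$, and it passes to subspaces and from $F$ to $L^p(F)$, $1\le p<\infty$; see \cite{Gar,CV,CG}.

\begin{thm}\label{thm:main}
The space $F$ has the decoupling property if and only if there is a constant $K$ such that \eqref{main} holds for every Gaussian process with values in $\ell^2(F)$ and countable index set. In particular the decoupling property implies \eqref{main} in $F$.
\end{thm}

The necessity part uses processes in $\ell^2(F)$; we do not assert that \eqref{main} in $F$ alone implies \eqref{dec}. There is a parallel statement on regularity of paths, a subject treated for $\ell^2$-valued processes in \cite[Section 5]{Bed}.

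\begin{thm}\label{thm:paths}
If $F$ has the decoupling property, then a Gaussian process in $\ell^2(F)$ indexed by a compact metric space has a continuous modification, provided that it is continuous in probability and $d(s,t)\le\|G_s-G_t\|_2$ for some real Gaussian process $G$ with continuous paths.

If $F$ fails the decoupling property, then there is a Gaussian process in $\ell^2(F)$ indexed by $[0,1]$ which is continuous in probability, satisfies $d(s,t)\le|s-t|$, and is almost surely unbounded on the rationals.
\end{thm}

Condition \eqref{dec} gives neither reflexivity nor a bounded Rademacher projection, so duality arguments are not available. It does give finite cotype. Recall that $F$ has cotype $q\in[2,\infty)$ if $(\sum\|x_j\|^q)^{1/q}\le C_q\E\|\sum\eps_jx_j\|$ for all finite sequences in $F$. Let $g$ be a standard Gaussian vector in $\R^N$, and write $h\preceq g$ if $\E\varphi(h)\le\E\varphi(g)$ for all convex $\varphi$. Most of our work goes into the following result.

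\begin{thm}\label{thm:cov}
Let $F$ have cotype $q$ and let $A:\R^N\to F$ be linear. If $h\preceq g$ and $\Cov(h)\le\delta^2\Id$, then
$$
\E\|Ah\|\le K\delta^{1/(12q)}\,\E\|Ag\|,
$$
where $K$ depends only on $q$ and $C_q$.
\end{thm}

Finite cotype is necessary for any decay in $\delta$. Indeed, let $h$ be the conditional expectation of $g$ given the position and sign of its largest coordinate in absolute value. Then $\E\|h\|_\infty=\E\|g\|_\infty$ and $\Cov(h)\le CN^{-1}\log(2N)\,\Id$, and a space without finite cotype contains all $\ell^\infty_N$ uniformly \cite{MP}.

In Section 2 we prove a Euclidean statement on sums of independent vectors. In Section 3 we deduce Theorem \ref{thm:cov} and extend \eqref{dec} to general martingales. Section 4 combines these facts with chaining to prove Theorem \ref{thm:main}. Section 5 concerns random signs. Section 6 contains the proof of Theorem \ref{thm:paths} and a consequence for subspaces of $\ell^\infty_m$.

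\section{Independent sums}

In this section vectors take values in $\R^N$, and $I(\cdot\,;\cdot)$ is mutual information. We enlarge probability spaces without comment. We need three standard facts.

First, by Strassen's theorem $h\preceq g$ means that $h=\E(g|h)$ for some coupling. The relation is preserved by conditional expectations and orthogonal projections. If $h\preceq ag$ and $h'\preceq a'g$ with $a,a'>0$, then $h+h'\preceq(a+a')g$ for any joint law.

Second, if $x$ is the terminal value of a continuous martingale started at $0$ whose quadratic variation matrix satisfies $\Xi\le a^2\Id$, then $x\preceq ag$. Indeed, the exponential martingale shows that $x+(a^2\Id-\Xi)^{1/2}g$, with $g$ independent of the martingale, has the law of $ag$.

Third, we use Talagrand's transport inequality \cite{Tal2}. If $g$ is coupled with $Y$, there is a standard Gaussian vector $g'$ independent of $Y$ such that $\E(|g-g'|^2\,|\,Y)$ is at most twice the relative entropy of the conditional law of $g$ with respect to the Gaussian measure. Thus $\E|g-g'|^2\le2I(g;Y)$. With Strassen's theorem this gives
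\begin{equation}\label{info}
\|\E(V|Y)\|_2^2\le2I(V;Y)\qquad\text{whenever }V\preceq g.
\end{equation}

For a random vector $Z$ with finitely many values define
$$
w(Z)=\sup\E\ip Zg,\qquad D_Z(r)=\min\{\|Z-\E(Z|Y)\|_2:\ I(Z;Y)\le r\},
$$
where the supremum is over all couplings of $Z$ and $g$. The minimum exists by lower semicontinuity, since $Y$ may be taken in the convex hull of the values of $Z$. Part (i) of the next lemma is Liu's rate--distortion form of the majorizing measure theorem \cite{Liu}. We include a short proof along the lines of Zadik \cite{Zad}.

\begin{lem}\label{lem:rd}
{\rm(i)} $\sum_{n\in\mathbb Z}2^{n/2}D_Z(2^n)\le Cw(Z)$.

{\rm(ii)} If $V\preceq g$ is coupled with $Z$, and $a\le b$ are integers, then
$$
\E\ip ZV\le C2^{a/2}\|Z\|_2+C\sum_{n=a}^b2^{n/2}D_Z(2^n)+D_Z(2^b)\|V\|_2 .
$$
\end{lem}

\begin{proof}
(i) By Kantorovich duality there is a function $p$ on the values $x$ of $Z$ with $w(Z)=\E\max_x(\ip xg-p(x))+\E p(Z)$. Take $g$ independent of $Z$ and put
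$$
\psi(t)=\E\max_x\big(\ip xg-p(x)-\tfrac t2|x-Z|^2\big),\qquad m(t)=\|Z-\E(Z|tZ+g)\|_2^2 .
$$
The maximizer is a function of $tZ+g$, so $\psi'\le-m/2$ almost everywhere. Choosing $x=Z$ gives $\psi\ge-\E p(Z)$. Hence $\int_0^\infty m\le2w(Z)$. The function $m$ decreases to $0$, and $i(t):=I(Z;tZ+g)=\int_0^tsm(s)\,ds$ by \cite{GSV}. Since $D_Z(i(t))^2\le m(t)$,
$$
\int_0^\infty D_Z(r)\,d\sqrt r\le\sum_{n\in\mathbb Z}\sqrt{m(2^n)i(2^{n+1})}\le\sum_{n\in\mathbb Z}\big(2^nm(2^n)+2^{-n}i(2^{n+1})\big)\le C\int_0^\infty m .
$$
The claim follows because $D_Z$ is nonincreasing.

(ii) Let $Y_n$ attain $D_Z(2^n)$, and make $V,Y_a,\dots,Y_b$ conditionally independent given $Z$. Put $\mathbf Y_n=(Y_a,\dots,Y_n)$ and $Z_n=\E(Z|\mathbf Y_n)$. Then
\begin{equation}\label{levels}
I(Z;\mathbf Y_n)\le2^{n+1},\qquad\|Z_{n+1}-Z_n\|_2\le\|Z-Z_n\|_2\le D_Z(2^n).
\end{equation}
Write $Z=Z_a+\sum_{n=a}^{b-1}(Z_{n+1}-Z_n)+(Z-Z_b)$, and use Cauchy--Schwarz and \eqref{info}.
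\end{proof}

A Gaussian vector that has a fixed correlation with each of $M$ independent variables must find room for them in different directions. The next lemma shows that small covariance provides this room.

\begin{lem}\label{lem:one}
Let $M\ge2$ be an integer and $R>0$. Suppose that $I(g;Y)\le R$ and $\Cov(\E(g|Y))\le M^{-12}\Id$. Let $\zeta=\zeta(Y)$ be centred and square integrable, let $Y^1,\dots,Y^M$ be independent copies of $Y$, and put $\zeta^j=\zeta(Y^j)$. Then there is $V=V(Y^1,\dots,Y^M)$ such that $V\preceq3g$, $\|V\|_2\le3M^3\sqrt R$ and
$$
M\,\E\ip\zeta g\le\E\Big\langle\sum_{j=1}^M\zeta^j,V\Big\rangle+5\sqrt R\,\|\zeta\|_2 .
$$
\end{lem}

\begin{proof}
Assume $\|\zeta\|_2=1$ and put $\rho=\sqrt{2R}$. Using an independent Brownian bridge, write $g=B_1$ for a Brownian motion $B$ with $I(B;Y)\le R$. Let $\E(\zeta|B)=\int_0^1\Gamma_s\,dB_s$, with polar decomposition $\Gamma_s=O_s|\Gamma_s|$. All time integrals below are over $[0,1]$. As $\int O\,dB\preceq g$, \eqref{info} gives
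$$
\E\int\tr|\Gamma_s|\,ds=\E\Big\langle\zeta,\int O\,dB\Big\rangle\le\rho .
$$
Let $P_s$ be the spectral projection of $|\Gamma_s|$ for eigenvalues above $M^{-4}/\rho$, and let $Q_s=\Id-P_s$. Then
\begin{equation}\label{split}
\E\int\tr P_s\,ds\le M^4\rho^2,\qquad\E\int\|\Gamma_sQ_s\|_{HS}^2\,ds\le M^{-4}.
\end{equation}
Let $\Pi$ be the spectral projection of $\E\int P_s\,ds$ for eigenvalues above $M^{-5}$, and let $\Pi^\perp=\Id-\Pi$. We decompose
$$
g=\Pi g+x+y,\qquad x=\Pi^\perp\int P\,dB,\qquad y=\Pi^\perp\int Q\,dB .
$$
Since $\rank\Pi\le M^9\rho^2$, the covariance assumption yields
\begin{equation}\label{part0}
\E\ip\zeta{\Pi g}\le\|\Pi\E(g|Y)\|_2\le\rho/M .
\end{equation}

\emph{The part $x$.} Its quadratic variation $\Xi$ satisfies $\Xi\le\Id$ and $\E\Xi\le M^{-5}\Id$. Also $\|x\|_2\le M^2\rho$. Take independent copies $(B^j,Y^j)$ of $(B,Y)$, with corresponding $x^j$ and $\Xi^j$. Put $L_1=\Id$ and $L_{j+1}=L_j-N_j$, where $N_j$ is the spectral projection of $L_j\Xi^jL_j$ for eigenvalues above $1/M$. The $L_j$ are projections determined by the first $j-1$ copies, and the $N_j$ are mutually orthogonal. Therefore
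$$
\sum_jL_j\Xi^jL_j\le\sum_j(N_j+M^{-1}\Id)\le2\Id .
$$
Running the Brownian motions one after another shows that $X=\sum_jL_jx^j\preceq\sqrt2g$. Moreover $\|X\|_2\le M^{5/2}\rho$.

From $N_j\le ML_j\Xi^jL_j$ we get $\E N_j\le M^{-4}\Id$, so $0\le\Id-\E L_j\le M^{-3}\Id$. Independence and centring give $\E\ip{\zeta^j}{L_ix^i}=0$ for $i\ne j$. Hence
\begin{equation}\label{part1}
\E\ip{\zeta^j}X=\E\ip\zeta{(\E L_j)x}\ge\E\ip\zeta x-\rho/M .
\end{equation}

\emph{The part $y$.} Let $B'$ be a Brownian motion independent of $(B,Y)$, and define a Brownian motion by $dG_s=Q_s\,dB_s+P_s\,dB_s'$. Put $G=G_1$, so that $\E\ip\zeta{\Pi^\perp G}=\E\ip\zeta y$. Any square integrable vector $f(G)$ can be written as $\E f(G)+\int\Phi_s\,dG_s$. By \eqref{split},
$$
\E\ip\zeta{f(G)}=\E\int\tr(\Gamma_sQ_s\Phi_s^{*})\,ds\le M^{-2}\|f(G)\|_2 .
$$
Thus $\|\E(\zeta|G)\|_2\le M^{-2}$. Since $I(G;Y)\le R$, there is a standard Gaussian vector $G'$ independent of $Y$ with $\|G-G'\|_2\le\rho$.

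Let $H_0$ be standard Gaussian and independent of $(Y^j)_{j\le M}$. Successively, with fresh randomness, draw $H_j$ from the law of $G$ given $(G',Y)=(H_{j-1},Y^j)$. By induction $(H_{j-1},Y^j,H_j)$ has the law of $(G',Y,G)$. In particular $H_M$ is standard Gaussian and $\|H_M-H_j\|_2\le M\rho$ for $0\le j\le M$. Given $H_j$, the vector $H_M$ is independent of $Y^j$, so
\begin{align}
\E\ip{\zeta^j}{\Pi^\perp H_M}&=\E\ip\zeta y+\E\ip{\E(\zeta^j|H_j)}{\Pi^\perp(H_M-H_j)}\nonumber\\
&\ge\E\ip\zeta y-\rho/M.\label{part2}
\end{align}

Let $V=\E(X+\Pi^\perp H_M\,|\,Y^1,\dots,Y^M)$. Then $V\preceq3g$. Subtracting $H_0$ from $H_M$ does not change $V$, so $\|V\|_2\le(M^{5/2}+M)\rho$. It remains to add \eqref{part0}, \eqref{part1} and \eqref{part2} and to sum over $j$.
\end{proof}

We now sum over all scales. For independent copies $z^j$ of a Gaussian vector $z$, the best correlation of $z^1+\dots+z^M$ with $g$ grows like $\sqrt M$. The next theorem says that any part of $z$ detected by a vector of small covariance makes it grow almost linearly. It is similar in spirit to inverse theorems for entropy such as \cite{Hoc}, and it does not depend on the dimension.

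\begin{thm}\label{thm:sum}
Let $z$ be centred with finitely many values, and let $S$ be the sum of $M\ge2$ independent copies of $z$. If $h\preceq g$ and $\Cov(h)\le M^{-12}\Id$, then for every coupling of $z$ and $h$
$$
\E\ip zh\le C\,\frac{\log M}M\,w(S).
$$
\end{thm}

\begin{proof}
Couple $g$ so that $\E(g|h,z)=h$. Construct $\mathbf Y_n$ and $z_n$, $a\le n\le b$, as in \eqref{levels} with $Z=z$, conditionally independently of $(g,h)$ given $z$. Take $b$ so large that $z_b=z$. With $\zeta_n=z_{n+1}-z_n$ we have
\begin{equation}\label{tele}
\E\ip zh=\E\ip{z_a}g+\sum_{n=a}^{b-1}\E\ip{\zeta_n}g,\qquad\E\ip{z_a}g\le C2^{a/2}\|z\|_2 .
\end{equation}
Since $\E(g|\mathbf Y_{n+1})=\E(h|\mathbf Y_{n+1})$, Lemma \ref{lem:one} applies with $Y=\mathbf Y_{n+1}$, $\zeta=\zeta_n$ and $R=2^{n+2}$. Let $V_n$ be the resulting vector.

Take independent copies $(z^j,\mathbf Y^j_{n+1})$. With fresh randomness draw $\bar z^j$ from the law of $z$ given $\mathbf Y_n=\mathbf Y_n^j$, and put $Z=\sum_j(z^j-\bar z^j)$. Then
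$$
\E\Big\langle\sum_j\zeta_n^j,V_n\Big\rangle=\E\ip Z{V_n},\qquad\|Z\|_2\le\sqrt{2M}\,D_z(2^n).
$$
The vector $Z$ is a difference of two vectors distributed as $S$. Applying an optimal channel to each of them independently gives $D_Z(2r)\le2D_S(r)$. Now use Lemma \ref{lem:rd}(ii) for $V_n/3$ on the range $[n-m,n+m]$, where $m=\lceil6\log_2M\rceil$. As $\|V_n\|_2\le C2^{(n+m)/2}$, we obtain
$$
M\,\E\ip{\zeta_n}g\le C2^{n/2}D_z(2^n)+C\sum_{|i-n|\le m+1}2^{i/2}D_S(2^i).
$$
Insert this in \eqref{tele} and let $a\to-\infty$. By Lemma \ref{lem:rd}(i), $M\E\ip zh\le Cw(z)+Cm\,w(S)$. Finally $w(z)\le w(S)$, because $g$ may be coupled with the first summand alone.
\end{proof}

\section{Upper bounds}

Cotype provides an estimate for $w(S)$ in the opposite direction. To obtain it we approximate the Rademacher projection, as in Pisier's proof of its logarithmic bound \cite{Pis1}. The error of the approximation is again a vector of small covariance, and this allows us to remove the dependence on the dimension.

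\begin{proof}[Proof of Theorem \ref{thm:cov}]
Only $\delta\le1$ needs a proof. Fix $A$, put $\theta=1/(12q)$, and let
$$
\phi(\delta)=\sup\{\E\|Ah\|:\ h\preceq g,\ \Cov(h)\le\delta^2\Id\},\qquad\Theta=\sup_{0<\delta\le1}\delta^{-\theta}\phi(\delta).
$$
We have $\phi(1)=\E\|Ag\|$, and $\Theta<\infty$ because $\phi(\delta)\le\|A\|\sqrt N\delta$.

Let $u^1,\dots,u^M$ be independent copies of a finitely valued random element $u$ of $U$. Couple $g$ arbitrarily with $S=\sum_j\eps_jA^*u^j$. Expand $f=\E(g\,|\,(u^j),(\eps_j))$ in Walsh functions of the signs as $f=\sum_lf_l$, where $f_l$ has degree $l$. Write $f_1=\sum_j\eps_jx_j$. By H\"older's inequality and cotype,
\begin{equation}\label{cot}
\E\ip Sg=\sum_j\E\ip{u^j}{Ax_j}\le C_qM^{1-1/q}\,\E\|Af_1\| .
\end{equation}
Polynomials of degree at most $k$ satisfy Bernstein's inequality $|p'(0)|\le2k\max_{[-1/2,1/2]}|p|$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2k$, whose moments $c_l$ equal $1_{\{l=1\}}$ for $0\le l\le k$. Therefore
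$$
\int\sum_ls^lf_l\,d\nu(s)=f_1+r,\qquad r=\sum_{l>k}c_lf_l .
$$
The noise operator $f\mapsto\sum_ls^lf_l$ is an averaging operator, so $f_1+r\preceq2kg$. Each $\eps_jx_j$ is an average of vectors distributed as $\pm f$, so $\pm f_1\preceq Mg$. Thus $r\preceq(2k+M)g$. Since $|c_l|\le k2^{-k}$ for $l>k$, orthogonality gives $\Cov(r)\le k^24^{-k}\Id$. Consequently
\begin{equation}\label{rad}
\E\|Af_1\|\le2k\phi(1)+(2k+M)\phi(2^{-k}).
\end{equation}
Choose $k=\lceil\theta^{-1}\log_2M\rceil$, so that $\phi(2^{-k})\le\Theta/M$. Then \eqref{cot} and \eqref{rad} give $w(S)\le KM^{1-1/q}(\log M)\Theta$.

Now let $h\preceq g$ with $\Cov(h)\le M^{-12}\Id$. Take $u$ to be a function of $h$ that nearly norms $Ah$, and apply Theorem \ref{thm:sum} to $(\eps A^*u,\eps h)$ with an independent sign $\eps$. This yields
$$
\phi(M^{-6})\le KM^{-1/q}(\log M)^2\,\Theta .
$$
For small $\delta$ take $M=\lfloor\delta^{-1/6}\rfloor$. Then $\delta^{-\theta}\phi(\delta)\le KM^{-1/(2q)}(\log M)^2\Theta$, which is at most $\Theta/2$ when $\delta\le\delta_0(q,C_q)$. Hence $\Theta\le\delta_0^{-\theta}\phi(1)$.
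\end{proof}

We have $\|Ah\|_2\le(\E\|Ah\|)^{1/3}(\E\|Ag\|^4)^{1/6}$, and moments of Gaussian norms are equivalent. So under the same assumptions
\begin{equation}\label{cov2}
\|Ah\|_2\le K\delta^{1/(36q)}\,\E\|Ag\| .
\end{equation}

The decoupling property implies finite cotype. The standard example (cf.\ \cite{Gar}) takes $v_n\in\ell^\infty(\{-1,1\}^L)$ with $v_n(s)=s_n1_{\{s_i=\sgn g_i\text{ for }i<n\}}$. Then
$$
\Big\|\sum_ng_nv_n\Big\|_\infty=\sum_n|g_n|,\qquad\Big\|\sum_ng_n'v_n\Big\|_\infty\le3\max_{m\le L}\Big|\sum_{n\le m}g_n'\sgn g_n\Big| .
$$
These are of order $L$ and $\sqrt L$ respectively. Thus a space satisfying \eqref{dec} does not contain the spaces $\ell^\infty_N$ uniformly. By the theorems of Maurey and Pisier \cite{MP} it has finite cotype and
\begin{equation}\label{gr}
\Big\|\sum_ng_nx_n\Big\|_2\le K_0\Big\|\sum_n\eps_nx_n\Big\|_2\qquad(x_n\in F),
\end{equation}
with $K_0$ depending only on $F$.

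Our martingales will not have Gaussian increments, so we need decoupling for general tangent sequences, the property studied in \cite{CV,CG}. Let $\F_0\subset\dots\subset\F_L$ be finite $\sigma$-fields and let $\omega_n$ be the random atom of $\F_n$. A \emph{tangent path} consists of variables $\tilde\omega_1,\dots,\tilde\omega_L$ which, given $\F_L$, are independent, with $\tilde\omega_n$ distributed as $\omega_n$ given $\F_{n-1}$. For $f_n=f_n(\omega_n)$ write $\tilde f_n=f_n(\tilde\omega_n)$.

\begin{lem}\label{lem:tan}
If $F$ has the decoupling property, then $\|\sum_nf_n\|_2\le K\|\sum_n\tilde f_n\|_2$ for all $F$-valued martingale differences $f_1,\dots,f_L$ with respect to a finite filtration.
\end{lem}

\begin{proof}
Draw $\omega_0$. Independently, for each $n$ and each atom of $\F_{n-1}$, draw $M$ independent candidates for $\omega_n$ from its conditional law. We construct a path by selecting one of the candidates $\omega_n^1,\dots,\omega_n^M$ attached to $\omega_{n-1}$. If the selected indices are independent of all the draws, this path has the correct law, and the rejected candidates form $M-1$ tangent paths. We apply \eqref{dec} conditionally on the draws.

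First take independent Gaussian variables $g_{nj}$ and select the index $J_n$ that maximizes $|g_{nj}|$. Let $\eps_n=\sgn g_{nJ_n}$ and $a_M=\E\max_{j\le M}|g_{1j}|$. The $\eps_n$ are independent of the path. Given the draws and all $J_n,\eps_n$, the mean of $g_{nj}$ is $a_M\eps_n1_{\{j=J_n\}}$. By Jensen's inequality, \eqref{dec} and \eqref{gr},
\begin{align*}
a_M\Big\|\sum_n\eps_nf_n\Big\|_2&\le\Big\|\sum_{n,j}g_{nj}f_n(\omega_n^j)\Big\|_2\le\beta\Big\|\sum_{n,j}g_{nj}'f_n(\omega_n^j)\Big\|_2\\
&\le\beta K_0\Big\|\sum_n\eps_nf_n\Big\|_2+\beta K_0(M-1)\Big\|\sum_n\eps_n\tilde f_n\Big\|_2 .
\end{align*}
Fix $M$ with $a_M\ge2\beta K_0$ and absorb the first term. Given the path, the $\tilde f_n$ are independent and centred, so symmetrization gives
\begin{equation}\label{signs}
\Big\|\sum_n\eps_nf_n\Big\|_2\le M\Big\|\sum_n\eps_n\tilde f_n\Big\|_2\le2M\Big\|\sum_n\tilde f_n\Big\|_2 .
\end{equation}

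Next use two candidates and select the first one when $g_n>0$. Then $f_n-\tilde f_n=(\sgn g_n)v_n$, where $v_n=f_n(\omega_n^1)-f_n(\omega_n^2)$ is predictable. Averaging over the tangent path, and then over the $|g_n|$, shows that
$$
\Big\|\sum_nf_n\Big\|_2\le\Big\|\sum_n(f_n-\tilde f_n)\Big\|_2\le2\Big\|\sum_ng_nv_n\Big\|_2\le2\beta K_0\Big\|\sum_n\eps_n(f_n-\tilde f_n)\Big\|_2 .
$$
We conclude by \eqref{signs}.
\end{proof}

\section{Gaussian case}

To prove \eqref{main} we partition the whole index space and reveal the maximizer one level at a time. This produces a martingale that retains a fixed fraction of the supremum. After decoupling, the time parameter is frozen and Theorem \ref{thm:cov} applies.

\begin{thm}\label{thm:upper}
If $F$ has the decoupling property, then \eqref{main} holds for every Gaussian process in $F$ with countable index set.
\end{thm}

\begin{proof}
We may assume that $T$ is finite. Expand $(X_t)_{t\in T}$ in a Gaussian series. Truncating the series increases neither $d$ nor $\E\|X_t\|$, so we may also assume that $X_t=A_tg$ with $A_t:\R^N\to F$. Then $d(s,t)=\|A_s-A_t\|$. Put $\lambda=\max_t\E\|A_tg\|$ and $\gamma=\gamma_2(T,d)$.

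Fix a finite set $U_0\subset U$ and let $H=\{A_t^*u:t\in T,u\in U_0\}$. It suffices to bound $\sigma=\E\max_{x\in H}\ip xg$. Let $z=A_\tau^*u$ be a maximizer, with $(\tau,u)$ chosen measurably. Note that $|z|\le2\lambda$.

\emph{The filtration.} Take partitions $\mathcal P_n$ of $T$ from the definition of $\gamma$, and partitions $\mathcal Q_n$ of $H$ from the majorizing measure theorem. Both may be assumed to end in singletons. The diameters $\Delta_n=\diam\mathcal P_n(\tau)$ and $\delta_n=\diam\mathcal Q_n(z)$ satisfy, pointwise,
\begin{equation}\label{diam}
\sum_{n\ge0}2^{n/2}\Delta_n\le2\gamma,\qquad\sum_{n\ge0}2^{n/2}\delta_n\le C\sigma .
\end{equation}
Let $\F_n$ be generated by $\mathcal P_n(\tau)$ and $\mathcal Q_n(z)$; it has at most $2^{2^{n+1}}$ atoms. Write $\F_\infty$ for the final $\sigma$-field, $\E_n=\E(\cdot|\F_n)$ and $z_n=\E_nz$.

Let $e^{-\kappa_n}$ be the probability of the random atom of $\F_n$. Counting atoms gives $\mathbf P(\kappa_n>2^{n+1}+s)\le e^{-s}$, whence
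\begin{equation}\label{kap}
\E\sup_n2^{-n}\kappa_n\le2+\sum_{n\ge0}2^{-n}=4 .
\end{equation}
The transport inequality provides standard Gaussian vectors $G_n$ independent of $\F_n$ with $\E_n|g-G_n|^2\le2\kappa_n$.

\emph{The martingale.} Let $k$ be a positive integer, to be fixed as an absolute constant. Put $h_n=\E_{n+k}G_n$, and let $\Sigma_n$ be its covariance given $\F_n$. Conditionally on $\F_n$ we have $h_n\preceq g$, and by \eqref{info}
\begin{equation}\label{trace}
\E_nh_n=0,\qquad\Sigma_n\le\Id,\qquad\tr\Sigma_n\le2^{n+k+2}.
\end{equation}
Only finitely many $h_n$ are nonzero. Let $\Pi_m$ be the orthogonal projection onto the span, over $0\le n\le m$, of the eigenvectors of $\Sigma_n$ with eigenvalues above $2^{k+2-(m-n)/2}$. These projections increase with $m$, and $\Pi_m$ is $\F_m$-measurable. By \eqref{trace},
\begin{equation}\label{rank}
\rank\Pi_m\le\sum_{n\le m}2^{(m+n)/2}\le2^{m+2},
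\end{equation}
and by definition
\begin{equation}\label{small}
(\Id-\Pi_m)\Sigma_n(\Id-\Pi_m)\le2^{k+2-(m-n)/2}\,\Id\qquad(n\le m).
\end{equation}
For large $m$ the range of $\Pi_m$ contains the ranges of all the $\Sigma_n$.

Put $\xi_n=(\Id-\Pi_n)h_n$. Since $|z_{n+k}-z_n|\le\delta_n$, \eqref{trace} and \eqref{rank} give
\begin{align*}
\E\ip{z_{n+k}-z_n}g&=\E\ip z{\xi_n}+\E\ip{z_{n+k}-z_n}{g-G_n+\Pi_nh_n}\\
&\le\E\ip z{\xi_n}+\E\,\delta_n\big(\sqrt{2\kappa_n}+2^{1+n/2}\big).
\end{align*}
By \eqref{diam} and \eqref{kap}, the last terms add up to at most $C_0\sigma$, where $C_0$ is absolute and does not depend on $k$. On the left we have $\sum_{n\ge0}(z_{n+k}-z_n)=kz-\sum_{r<k}z_r$, and $\E\ip{z_r}g\le C2^{r/2}\lambda$ by \eqref{info}. Taking $k=\lceil C_0\rceil+1$ we arrive at
\begin{equation}\label{reduce}
\sigma\le C\lambda+\sum_{r=0}^{k-1}\E\Big\|A_\tau\sum_{n\equiv r\ (\mathrm{mod}\ k)}\xi_n\Big\| .
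\end{equation}

\emph{Decoupling.} Fix $r$, and from now on sum over $n\equiv r\pmod k$. Choose a point in each cell of $\mathcal P_n$, and let $A^{(n)}$ be the operator at the point chosen in $\mathcal P_n(\tau)$. Then $\|A_\tau-A^{(n)}\|\le\Delta_n$, and the $A^{(n)}\xi_n$ are martingale differences for the filtration $\F_r,\F_{r+k},\dots$. By \eqref{diam}, \eqref{trace} and Lemma \ref{lem:tan},
\begin{equation}\label{frozen}
\E\Big\|A_\tau\sum_n\xi_n\Big\|\le K\Big\|\sum_nA^{(n)}\tilde\xi_n\Big\|_2+C\gamma\le K\Big\|A_\tau\sum_n\tilde\xi_n\Big\|_2+K\gamma .
\end{equation}
In the last step we used Minkowski's inequality conditionally on $\F_\infty$.

Condition on $\F_\infty$. Then $\tau$ and all $\Pi_m$ are fixed, while the $\tilde h_n$ are independent, with $\tilde h_n\preceq g$ and covariance $\Sigma_n$. We have
$$
\sum_n\tilde\xi_n=\sum_{i\ge0}V_i,\qquad V_i=\sum_n(\Pi_{n+i+1}-\Pi_{n+i})\tilde h_n .
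$$
For fixed $i$ the projections in this sum are mutually orthogonal. Hence $V_i\preceq g$, and \eqref{small} gives $\Cov(V_i)\le2^{k+2-i/2}\Id$. By \eqref{cov2}, the conditional $L^2$ norm of $A_\tau V_i$ is at most $K2^{-i/(144q)}\lambda$. Summing over $i$ and returning to \eqref{frozen} and \eqref{reduce} gives $\sigma\le K(\lambda+\gamma)$.
\end{proof}

For the converse we spread each step of a martingale over many Gaussian variables. Each step then becomes small in the weak distance, and the time parameter is able to record the past.

\begin{lem}\label{lem:ex}
If $F$ fails the decoupling property, then for every $R>0$ there is a Gaussian process $(X_t)_{t\in[0,1]}$ in $\ell^2(F)$, with continuous paths, such that
$$
\sup_t\E\|X_t\|\le1,\qquad d(s,t)\le|s-t|,\qquad\E\sup_t\|X_t\|\ge R .
$$
\end{lem}

\begin{proof}
Choose $v_1,\dots,v_L$ with $\|\sum g_n'v_n\|_2<1$ and $\|\sum g_nv_n\|_2>2R$. By approximation we may assume that the $v_n$ are continuous and bounded in norm by some $b$.

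Let $m_1\le\dots\le m_L$ be integers. Let $T_n\subset\R^{m_n}$ consist of all orderings of the standard Gaussian quantiles of orders $j/(m_n+1)$, $1\le j\le m_n$. For $t=(t_1,\dots,t_L)\in\prod_nT_n$ define
$$
X_t(j_1,\dots,j_L)=\sum_{n=1}^Lg_{n,j_n}\,v_n\big(t_1(j_1),\dots,t_{n-1}(j_{n-1})\big),\qquad1\le j_n\le m_n,
$$
with independent standard Gaussian $g_{n,j}$. We regard $X_t$ as an element of $L^2(F)$ for the uniform probability on the indices. This space embeds isometrically in $\ell^2(F)$.

The value $\|X_t\|_2$ does not depend on $t$, and tends to $\|\sum g_n'v_n\|_2$ as $m_1\to\infty$. Let $\tau_n\in T_n$ be ordered in the same way as $(g_{n,j})_j$. The empirical law of the pairs $(g_{n,j},\tau_n(j))$ tends weakly, in probability, to the law of $(g_1,g_1)$. Since $\|X_\tau\|^2$ is the integral of a fixed nonnegative continuous function against the product of these empirical laws, $\mathbf P(\|X_\tau\|>2R)\to1$. So the first and third estimates hold once $m_1$ is large.

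Put $c_n=\prod_{i\le n}(2|T_i|)^{-1}$. Number the elements of $T_n$ by $\iota_n:T_n\to\{0,\dots,|T_n|-1\}$, and place $t$ at the point $\sum_n2c_n\iota_n(t_n)$ of $[0,1]$. If $s$ and $t$ first differ in coordinate $n$, their positions are at least $c_n$ apart. The first $n$ terms of $X_s$ and $X_t$ agree, so
$$
d(s,t)\le2b\sum_{i>n}m_i^{-1/2}.
$$
Choosing the $m_i$ successively, we make this at most $c_n$ for every $n$. Finally interpolate linearly between consecutive positions, and keep the process constant after the last one. This preserves all three estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Fubini's theorem \eqref{dec} passes from $F$ to $\ell^2(F)$, so sufficiency follows from Theorem \ref{thm:upper}. Necessity follows by restricting the processes of Lemma \ref{lem:ex} to the rationals, since $\gamma_2([0,1],|\cdot|)\le C$.
\end{proof}

\section{Bernoulli case}

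The results transfer to random signs. For multipliers we can also replace $\gamma_2$ by the Bernoulli supremum $b(T)=\E\sup_{t\in T}|\sum_it_i\eps_i|$. For this we follow \cite{BL,Bed} and use the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}: every bounded $T\subset\R^N$ is contained in a sum $T_1+T_2$ with
\begin{equation}\label{bern}
\sup_{t\in T_1}\sum_i|t_i|+\gamma_2(T_2,|\cdot|)\le Cb(T).
\end{equation}

\begin{cor}\label{cor:bern}
Let $F$ have the decoupling property and let $T$ be finite.

{\rm(i)} Inequality \eqref{main} holds for every process $X_t=\sum_{i\le N}\eps_iv_i(t)$ with $v_i(t)\in F$.

{\rm(ii)} If $T\subset\R^N$ and $v_1,\dots,v_N$ lie in the unit ball of $F$, then
$$
\E\sup_{t\in T}\Big\|\sum_it_i\eps_iv_i\Big\|\le K\Big(b(T)+\sup_{t\in T}\E\Big\|\sum_it_i\eps_iv_i\Big\|\Big).
$$
\end{cor}

\begin{proof}
(i) Replace $\eps_i$ by $g_i$, which leaves $d$ unchanged. By Jensen's inequality the original expected supremum is at most $\sqrt{\pi/2}$ times the new one. Apply Theorem \ref{thm:upper}, then return to signs in $\E\|X_t\|$ by \eqref{gr} and Kahane's inequality.

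(ii) In \eqref{bern} we may take $T_2$ finite and contained in $T-T_1$. The contribution of $T_1$ is at most $Cb(T)$ pointwise. On $T_2$ the weak distance is at most $|s-t|$, and each expected norm is at most $\sup_{t\in T}\E\|\sum_it_i\eps_iv_i\|+Cb(T)$. Apply (i) to $T_2$.
\end{proof}

Part (ii) has the form of the inequality for random Fourier series in \cite[Theorem 1.3]{Bed}, with the decoupling property in place of the group structure.

\section{Applications}

We first return to regularity of paths.

\begin{proof}[Proof of Theorem \ref{thm:paths}]
Suppose that $F$ has the decoupling property. Let $(T,\rho)$ be the compact metric space and $T_0$ a countable dense subset. Put
$$
T(r)=\{(s,t)\in T_0^2:\rho(s,t)\le r\},\qquad\omega(r)=\E\sup_{(s,t)\in T(r)}|G_s-G_t| .
$$
Bounded Gaussian processes have integrable suprema \cite[Chapter 3]{LT}, so $\omega(r)\to0$ as $r\to0$. For Gaussian vectors, convergence in probability implies convergence in $L^1$. Hence also $\sup_{T(r)}\E\|X_s-X_t\|\to0$.

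Let $d'$ be the weak distance of the process $X_s-X_t$ indexed by $T(r)$. The $d'$-diameter of $T(r)$ is at most $C\omega(r)$. Split $T_0$ into $m$ cells of $\rho$-diameter at most $r_0$. By the majorizing measure theorem for $G$, the part of $T(r)$ in a product of two cells has $\gamma_2$ functional at most $C\omega(r_0)$. Using the first levels of a sequence of partitions to separate these $m^2$ parts, we get
$$
\gamma_2(T(r),d')\le C\omega(r)\sqrt{\log(2m)}+C\omega(r_0).
$$
Let $r\to0$ and then $r_0\to0$. Theorem \ref{thm:main} gives $\E\sup_{T(r)}\|X_s-X_t\|\to0$. Thus $X$ is almost surely uniformly continuous on $T_0$, and its continuous extension is a modification.

Now suppose that the property fails. Take independent processes $X^{(k)}$ from Lemma \ref{lem:ex} with $R=4^k$, and put $X=\sum_{k\ge1}2^{-k}X^{(k)}$. The series converges in $L^1$ uniformly in $t$, so $X$ is Gaussian and continuous in probability. Its weak distance is at most $|s-t|$. By Jensen's inequality its expected supremum over the rationals is at least $2^k$ for every $k$. The integrability theorem and the zero--one law for Gaussian seminorms show that this supremum is almost surely infinite.
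\end{proof}

Our second application is geometric and uses only Theorem \ref{thm:cov}. The bound below was proved for cotype $2$ by Figiel, Lindenstrauss and Milman \cite{FLM}, under a type assumption on the dual by Pisier \cite{Pis2}, and for translation invariant spaces by Bourgain and Milman \cite{BM}. The question whether finite cotype alone suffices is known as Pisier's dichotomy problem.

\begin{cor}
If $E$ is a subspace of $\ell^\infty_m$ with cotype $q$ constant $C_q$, then $\dim E\le K\log(2m)$, where $K$ depends only on $q$ and $C_q$.
\end{cor}

\begin{proof}
Let $N=\dim E$. Choose $A:\R^N\to E$ maximizing $|\det A|$ subject to $\E\|Ag\|=1$. The gradient $z$ of $x\mapsto\|Ax\|$ at $g$ exists almost surely and takes at most $2m$ values. For an orthogonal projection $Q$ and $|s|<1$, maximality gives
$$
\E\|A(\Id+sQ)g\|\ge(1+s)^{\rank Q/N},
$$
with equality at $s=0$. Differentiating there, we get $\E\ip z{Qg}=\rank Q/N$.

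Put $h=\E(g|z)$. By \eqref{info}, $\tr\Cov(h)\le2\log(2m)$. Let $Q$ be the spectral projection of $\Cov(h)$ for eigenvalues at most $\delta^2$. Theorem \ref{thm:cov} gives
$$
1-\frac{2\log(2m)}{\delta^2N}\le\E\ip z{Qg}=\E\ip z{Qh}\le\E\|AQh\|\le K\delta^{1/(12q)} .
$$
Choose $\delta$ so that the right-hand side is $1/2$. Then $N\le4\delta^{-2}\log(2m)$.
\end{proof}

\end{document}
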